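# Stabilized SQP with a Gauss–Newton Phase: Quadratic Convergence to Least-Violation Solutions under Second-Order Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The local convergence theory of stabilized sequential quadratic programming (sSQP) needs no constraint qualification, but it assumes that the limit is feasible. This paper removes that assumption. An sSQP iteration with first-order global convergence is combined with a Gauss–Newton phase, and is used to minimize the objective over the points of least constraint violation. It is shown that if the primal iterates have a limit point satisfying a second-order growth condition, and the data are smooth enough, then they converge to that point Q-quadratically, whether or not it is feasible. No constraint qualification, strict complementarity or boundedness of the dual iterates is required, and the points of least violation need not be isolated.

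At a feasible point, the growth condition follows from the usual second-order sufficient conditions, and Lipschitz second derivatives suffice. At an infeasible point, the method may need Lipschitz fourth derivatives of the constraints. This number cannot be lowered: with only Lipschitz third derivatives, no deterministic method can guarantee R-superlinear convergence.

## 1. Introduction

Stabilized sequential quadratic programming (sSQP) methods solve smooth constrained problems by means of quadratic programming (QP) subproblems that penalize the change in the multipliers. The problem considered here is

$$
\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have at least two continuous derivatives. The gradient of $f$ is $g$, the Jacobian of $c$ is $J$, and $H(x,y)$ is the Hessian of $f-y^Tc$. The constraint violation and its derivatives are

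$$
\theta(x)=\tfrac12\|c(x)\|^2,\qquad h(x)=\nabla\theta(x)=J(x)^Tc(x),\qquad Q(x)=\nabla^2\theta(x).
$$

Since the constraints may be inconsistent, (NP) is interpreted as the *least-violation problem*

$$
\text{(LV)}\qquad \text{minimize}\ f(x)\quad\text{subject to}\quad x\in\operatorname{Argmin}\{\theta(u):u\ge0\}.
$$

The two problems coincide when (NP) is feasible.

The sSQP method is due to Wright [25]. Hager [16] and Fernández and Solodov [11] weakened the hypotheses for superlinear convergence, the latter to the second-order sufficient conditions (SOSC) alone. For equality constraints, Izmailov and Solodov [20] replaced the SOSC by noncriticality of the multiplier. More recently, Hang and Sarabi [17] treated composite problems, and Wu, Wang and Hu [26] obtained primal Q-quadratic convergence by correcting the multipliers.

The starting point for this paper is the globally convergent method of Gill, Kungurtsev and Robinson [13, 14], whose subproblems are convex. Its iterates may approach either a feasible point or an infeasible stationary point of $\theta$. The main theorem of [14] concerns the first outcome. It asserts superlinear convergence when a subsequence of primal-dual iterates converges to a KKT pair satisfying the SOSC. No rate is given for the second outcome.

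Fast convergence to infeasible points has been proved by Byrd, Curtis and Nocedal [6], Burke, Curtis and Wang [5], Armand and Tran [2], and Dai, Liu and Sun [9]. These results assume second-order sufficient conditions for minimizing the violation. The limit is then an isolated minimizer of the violation, and $f$ plays no part in locating it. Regularized Newton methods can converge quickly to nonisolated minimizers of $\theta$ (see Lee and Wright [22]), but they do not select one that minimizes $f$. Birgin, Martínez and Prudente [4] study the optimality of infeasible limits of an augmented Lagrangian method. Chiche and Gilbert [8] and Dai and Zhang [10] give rates for such methods on infeasible convex problems.

A simple problem outside these rate results has the data

$$
f(x)=x_2+(x_3-1)^2,\qquad
c(x)=\begin{pmatrix}(x_1-1)^2+(x_2-2)^2-1\\ (x_1-5)^2+(x_2-2)^2-1\end{pmatrix}. \tag{1.1}
$$

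The constraints describe two disjoint cylinders. The violation is least on the ray $x_1=3$, $x_2=2$, and (LV) has the solution $x^*=(3,2,1)$. Even if $c(x^*)$ were known, the shifted constraints $c(x)=c(x^*)$ would have no Lagrange multiplier at $x^*$.

The analysis below rests on the following *growth condition* at a point $x^*\ge0$: there are $\nu,\sigma>0$ such that, for all $x\ge0$ near $x^*$,

$$
\theta(x)\ge\theta(x^*)\quad\text{and}\quad f(x)-f(x^*)+\nu\sqrt{\theta(x)-\theta(x^*)}\ \ge\ \sigma\|x-x^*\|^2 . \tag{1.2}
$$

At a feasible point, (1.2) is implied by the SOSC for any one multiplier. It also holds in example (1.1). The contributions are as follows.

1. Suppose that $f$ has Lipschitz second derivatives and $c$ has Lipschitz fourth derivatives. If one limit point of the primal iterates satisfies (1.2), then the iterates converge to it Q-quadratically (Theorem 3.2). Nothing is assumed about feasibility, constraint qualifications, strict complementarity or the dual iterates.
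2. Lipschitz second derivatives of $c$ suffice at every feasible limit satisfying (1.2), and at two classes of infeasible limits. In particular, they suffice at every solution covered by the assumptions of [14]. Lipschitz third derivatives suffice if, in addition to (1.2), $\theta$ grows quadratically away from its minimizers on the active face.
3. The orders four and three are necessary in their respective cases. If either is reduced by one, no deterministic method can guarantee R-superlinear convergence (Theorem 4.1).

These results concern a modified algorithm, in which Gauss–Newton steps on an overdetermined system replace the local descent direction of [14]. Some modification is needed for a one-step rate even on feasible problems, as Appendix A shows.

Several of the tools are known. Rank decisions and overdetermined defining systems are used for degenerate feasible problems by Izmailov and Solodov [19]; see also Izmailov and Uskov [21]. Appending derivatives along null-space vector fields is a form of deflation; see Leykin, Verschelde and Zhao [23] and especially Hauenstein, Mourrain and Szanto [18]. Anitescu [1] obtains superlinear convergence from quadratic growth and the Mangasarian–Fromovitz condition, using quadratically constrained subproblems. Returning to a stored iterate after failed trial steps is the watchdog idea [7]. The novelty claimed here is the treatment of infeasible limits under the same condition as feasible ones, and the determination of the smoothness that this requires.

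Section 2 defines the algorithm and gives its global properties. Section 3 establishes the rate of convergence, and Section 4 proves the lower bounds.

### 1.1. Notation

Norms are Euclidean. The vectors $a\cdot b$ and $\min(a,b)$ are formed componentwise, $e$ is the vector of ones, and $e_i$ is the $i$th unit vector. A subscript that is an index set selects a subvector or a principal submatrix. The active set at $x$ is $\mathcal A(x)=\{i:x_i=0\}$. A function is in $C^{k,1}$ if its $k$th derivatives exist and are locally Lipschitz. A convergent sequence is Q-quadratically convergent if its errors satisfy $\varepsilon_{j+1}\le C\varepsilon_j^2$ for all large $j$. This includes finite convergence.

### 1.2. Background

A point $\bar x$ is called a *first-order point* of (LV) if there are $d\in\mathbb R^n$ and $t\ge0$ such that, with all functions evaluated at $\bar x$,

$$
\min(\bar x,h)=0,\qquad \min(\bar x,\ g+Qd+th)=0,\qquad d_{\mathcal A(\bar x)}\ge0,\qquad h^Td=0. \tag{1.3}
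$$

If $c(\bar x)=0$, then $h=0$ and $Q=J^TJ$. In that case $\bar x$ is a KKT point of (NP) with multiplier $-Jd$. If $\bar x>0$, then (1.3) is the Lagrange condition for minimizing $f$ subject to $h(x)=0$.

## 2. The Algorithm

Let $\ell\in\{2,3,4\}$ be the number of continuous derivatives of $c$ supplied to the algorithm. Each outer iteration takes sSQP steps until a merit function is approximately stationary. It then tries several runs of Gauss–Newton steps.

### 2.1. Definition of the M-iterates

The merit function is the primal-dual augmented Lagrangian used in [13, 14, 15]:

$$
M(x,y)=f(x)-c(x)^Ty_k^E+\frac1{2\mu_k}\|c(x)\|^2+\frac1{2\mu_k}\|c(x)+\mu_k(y-y_k^E)\|^2 .
$$

Here $\mu_k=2^{-k}$, and $y_k^E$ is a multiplier estimate. With $\pi=y_k^E-c(x)/\mu_k$, the gradient is given by $\nabla_xM=g-J^T(2\pi-y)$ and $\nabla_yM=\mu_k(y-\pi)$.

An inner iteration computes $\Delta v=(\Delta x,\Delta y)$ from the strictly convex QP

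$$
\underset{x+\Delta x\ge0}{\text{minimize}}\ \ \nabla M^T\Delta v+\tfrac12\Delta v^TB\Delta v,\qquad
B=\begin{pmatrix}\widehat H+\frac2{\mu_k}J^TJ&J^T\\ J&\mu_kI\end{pmatrix},
$$

and performs an Armijo backtracking search on $M$. This QP is the bound-constrained form of an sSQP subproblem [15]. The matrix $\widehat H$ is any symmetric approximation of $H$ for which the eigenvalues of $B$ remain in a compact subset of $(0,\infty)$ while $k$ is fixed. The inner iterations stop when

$$
\|\min(x,\nabla_xM)\|\le\mu_k\quad\text{and}\quad\|\nabla_yM\|\le\mu_k^2. \tag{2.1}
$$

The resulting point $(x_k,y_k)$ is called an *M-iterate*.

If $\|c(x_k)\|\le\frac12\min_{j<k}\|c(x_j)\|$, then $y_{k+1}^E$ is the projection of $y_k$ onto a fixed box $[-y_{\max},y_{\max}]^m$. Otherwise $y_{k+1}^E=0$. The reset prevents the term $c^Ty^E$ from biasing the choice among infeasible points of equal violation.

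### 2.2. Definition of the reduced equations

A *run* is specified by a starting point $x\ge0$, a parameter $\kappa\ge1$ and a type $i\in\{1,\dots,\ell\}$. The components of $x$ not exceeding $1/\kappa$ are set to zero, giving a point $u_0$, and they stay at zero throughout the run. The remaining indices form the free set $\mathcal F$. In this subsection, derivatives are taken with respect to the free variables.

Let $E=c$ for type 2, and $E=h_{\mathcal F}$ for types 3 and 4. Compute a full singular value decomposition of $E'(u_0)$. Let $U$ and $W$ contain the left and right singular vectors whose singular values exceed $1/\kappa$, and let $V$ contain the other right singular vectors. These matrices are fixed during the run, and any of them may be empty. Wherever $U^TE'(u)W$ is nonsingular, define

$$
Z(u)=V-W\big(U^TE'(u)W\big)^{-1}U^TE'(u)V .
$$

Then

$$
U^TE'(u)Z(u)=0\quad\text{and}\quad V^TZ(u)=I. \tag{2.2}
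$$

The reduced gradient of a scalar function $\varphi$ is $D\varphi(u)=Z(u)^T\nabla\varphi(u)$. For a vector function, $D$ is applied to each component and the results are stacked. In particular, $D^2\varphi=D(D\varphi)$ involves derivatives of $Z$. The residuals for the four types are

$$
R_1=h_{\mathcal F},\qquad R_2=(h_{\mathcal F},\,Df,\,Dc),\qquad R_3=(h_{\mathcal F},\,Df),\qquad R_4=(h_{\mathcal F},\,Df,\,D^2h_{\mathcal F}).
$$

The Jacobian $R_i'$ uses at most two derivatives of $f$ and $\max(2,i)$ derivatives of $c$. It has $O(mn+n^3)$ rows. A run of type $i$ takes the full Gauss–Newton steps

$$
u_{j+1}=u_j+p_j,\qquad p_j=-R_i'(u_j)^\dagger R_i(u_j),
$$

where $\dagger$ denotes the pseudoinverse.

### 2.3. Acceptance of the Gauss–Newton steps

The equations $R_i=0$ ignore the sign conditions in (1.3). These are monitored by the function

$$
\chi(x;\kappa)=\|\min(x,h)\|+\min_{\substack{z\ge0\\ -\kappa x\le d\le\kappa e}}\big\|\big(g+Qd+\kappa h-z,\ \ x\cdot z,\ \ h^Td\big)\big\|,
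$$

where $x\ge0$ and $g$, $h$, $Q$ are evaluated at $x$. Computing $\chi$ is a convex bound-constrained least-squares problem.

A run is *abandoned* at the first $j$ for which $R_i(u_j)$ is undefined or one of the following tests fails:

$$
u_j\ge0,\qquad \chi(u_j;\kappa)\le\kappa^2\|p_j\|,\qquad
\|p_j\|\le\min\big(\tfrac12,\ \kappa\|p_{j-1}\|\big)\|p_{j-1}\|. \tag{2.3}
$$

The last test is omitted for $j=0$.

**Lemma 2.1.** *A run that is never abandoned converges Q-quadratically to a first-order point of* (LV).

*Proof.* The step lengths are at least halved at each iteration. Hence $u_j$ converges to some $\bar x$, and $\varepsilon_j=\|u_j-\bar x\|\le2\|p_j\|$. It follows that $\varepsilon_{j+1}\le2\kappa\|p_j\|^2$. Together with $\|p_j\|\le\varepsilon_j+\varepsilon_{j+1}$, this gives $\|p_j\|\le2\varepsilon_j$ for large $j$. Therefore $\varepsilon_{j+1}\le8\kappa\varepsilon_j^2$.

The second test gives $\chi(u_j;\kappa)\to0$. The minimizing vectors $d_j$ in the definition of $\chi$ are bounded, and hence so are the $z_j$. Any limit point $d$ of $\{d_j\}$ satisfies (1.3) with $t=\kappa$. ∎

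### 2.4. Algorithm summary

Choose $x_0\ge0$ and $y_0$, and set $y_1^E=0$. Iteration $k\ge1$ has three steps.

1. Starting from $(x_{k-1},y_{k-1})$, compute an M-iterate $(x_k,y_k)$.
2. For $\kappa=2,4,\dots,2^k$ and $i=1,\dots,\ell$, start a run at $x_k$ and continue it unless it is abandoned.
3. If all these runs are abandoned, compute $y_{k+1}^E$ and begin iteration $k+1$.

The *principal iterates* are the points $x_k$, followed by the points of the final run if one is never abandoned. No finite termination test is imposed.

**Theorem 2.1.** *Suppose that the primal iterates generated in Step 1 lie in a bounded set. Then Step 1 always terminates, and exactly one of the following holds.*

(i) *There are finitely many M-iterates, and the principal iterates converge Q-quadratically to a first-order point of* (LV).

(ii) *There are infinitely many M-iterates, and the vectors $\pi_k=y_k^E-c(x_k)/\mu_k$ satisfy*

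$$
\min\big(x_k,\ g(x_k)-J(x_k)^T\pi_k\big)\to0. \tag{2.4}
$$

*Every limit point $\bar x$ satisfies $\min(\bar x,h(\bar x))=0$. Moreover, either some limit point is feasible or $y_k^E=0$ for all large $k$.*

*Proof.* Fix $k$. As $M$ decreases and the primal iterates are bounded, the last term of $M$ keeps the dual iterates bounded. Step 1 is a scaled gradient projection method with an Armijo rule and with bounded, uniformly positive-definite scalings. Every limit point of such a method is stationary [3, Section 2.3]. The left-hand sides of (2.1) are continuous and vanish at stationary points, so Step 1 terminates.

If some run is never abandoned, Lemma 2.1 gives (i). Otherwise there are infinitely many M-iterates. The tests (2.1) give $\|y_k-\pi_k\|\le\mu_k$, and then (2.4). Along a subsequence with $x_k\to\bar x$,

$$
\mu_k\big(g(x_k)-J(x_k)^T\pi_k\big)\to h(\bar x).
$$

For scalars $a\ge0$, $b$ and $0<\mu\le1$, it holds that $|\min(a,\mu b)|\le|\min(a,b)|$. Thus (2.4) implies $\min(\bar x,h(\bar x))=0$. Finally, if $y_k^E\ne0$ infinitely often, the smallest value of $\|c(x_k)\|$ found so far is halved infinitely often, and some limit point is feasible. ∎

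In case (ii), every feasible limit point is a limit of approximate KKT points. If no limit point is feasible, (2.4) expresses asymptotic stationarity for the penalty function $f+\theta/\mu_k$.

## 3. Local Convergence

Fix $x^*\ge0$. Write $f^*$, $c^*$ and $\theta^*$ for the function values at $x^*$, and let $\mathcal A=\mathcal A(x^*)$, with complement $\mathcal F$. Define

$$
\mathcal X=\{x\ge0:\theta(x)=\theta^*\},\qquad \mathcal P=\{x\ge0:x_{\mathcal A}=0\}.
$$

The following classification serves only to determine how many derivatives are needed. The classes may overlap.

**Definition 3.1.** A point $x^*$ satisfying the growth condition (1.2) is

- of *type 1* if $Q_{\mathcal F}(x^*)$ is nonsingular;
- of *type 2* if there are $\nu,\sigma>0$ such that, for all $x\ge0$ near $x^*$,

$$
f(x)-f^*+\nu\|c(x)-c^*\|\ge\sigma\|x-x^*\|^2,\qquad \theta(x)-\theta^*\ge\sigma\|c(x)-c^*\|^2; \tag{3.1}
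$$

- of *type 3* if $\theta(x)-\theta^*\ge\sigma\operatorname{dist}(x,\mathcal X\cap\mathcal P)^2$ for some $\sigma>0$ and all $x\in\mathcal P$ near $x^*$;
- of *type 4* with no further condition.

Every feasible point satisfying (1.2) is of type 2. The solution of example (1.1) is of type 3.

The first lemma relates (1.2) to more familiar conditions. The SOSC for the *shifted problem*, which is (NP) with constraints $c(x)=c^*$, require a vector $y^*$ with two properties. First, $z^*=g(x^*)-J(x^*)^Ty^*$ satisfies $\min(x^*,z^*)=0$. Second, $p^TH(x^*,y^*)p>0$ for all $p\ne0$ with $J(x^*)p=0$, $p_{\mathcal A}\ge0$ and $p^Tz^*=0$.

**Lemma 3.1.** *Let $x^*$ be a local minimizer of $\theta$ subject to $x\ge0$.*

(i) *Suppose that the shifted problem satisfies the SOSC at $x^*$ and that the second inequality of* (3.1) *holds. Then $x^*$ satisfies* (1.2) *and is of type 2. The second inequality of* (3.1) *is automatic if $c^*=0$ or $c$ is affine.*

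(ii) *Suppose that, near $x^*$, $\theta(x)-\theta^*\ge\sigma\operatorname{dist}(x,\mathcal X)^2$ for $x\ge0$, and $f(x)-f^*\ge\sigma\|x-x^*\|^2$ for $x\in\mathcal X$. Then $x^*$ satisfies* (1.2).

*Proof.* For (i), take $\nu=\|y^*\|+1$. If the first inequality of (3.1) fails for every $\sigma$, there are points $x^j\ge0$ with $t_j=\|x^j-x^*\|\to0$ and $(x^j-x^*)/t_j\to p$ such that

$$
(x^j-x^*)^Tz^*+\|c(x^j)-c^*\|+\tfrac12t_j^2\,p^TH(x^*,y^*)p\le o(t_j^2).
$$

This follows from a Taylor expansion of $f-c^Ty^*$. The first two terms are nonnegative, so both are $O(t_j^2)$ and $p^TH(x^*,y^*)p\le0$. Hence $p^Tz^*=0$, $J(x^*)p=0$ and $p_{\mathcal A}\ge0$, contrary to the SOSC. Thus (3.1) holds, and it implies (1.2).

If $c^*=0$, the second inequality of (3.1) is trivial. If $c$ is affine, it follows from the identity $\theta(x)-\theta^*=h(x^*)^T(x-x^*)+\frac12\|c(x)-c^*\|^2$.

For (ii), let $\bar x$ be a point of $\mathcal X$ nearest to $x$, and let $\delta=\|x-\bar x\|$. If $L$ is a local Lipschitz constant of $f$, then

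$$
f(x)-f^*\ge\sigma\|\bar x-x^*\|^2-L\delta\ge\tfrac12\sigma\|x-x^*\|^2-(L+\sigma\delta)\delta .
$$

The result follows because $\delta\le\sqrt{(\theta(x)-\theta^*)/\sigma}$. ∎

In particular, if $\theta(x)-\theta^*\ge\sigma\|x-x^*\|^2$ for $x\ge0$ near $x^*$, then (1.2) holds for every $f$, and $x^*$ is of type 1.

Two standing assumptions are now imposed.

**Assumption 3.1.** $f\in C^{2,1}$ and $c\in C^{\ell,1}$.

**Assumption 3.2.** The point $x^*$ satisfies (1.2) and is of type $i$ for some $i\le\ell$.

If $\ell=4$ or $c^*=0$, Assumption 3.2 is just (1.2). The analysis has three stages.

- (a) The measure $\chi$ is bounded by a multiple of the primal error.
- (b) The point $x^*$ is a zero of $R_i$ at which $R_i'$ has full column rank.
- (c) A suitable run started near $x^*$ passes every test.

The first stage shows that (1.2) provides the multipliers in (1.3).

**Lemma 3.2.** *There are constants $C_0,\kappa_0\ge1$ and a neighborhood of $x^*$ in which $\chi(x;\kappa)\le C_0\kappa\|x-x^*\|$ for all $x\ge0$ and all $\kappa\ge\kappa_0$.*

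*Proof.* Write $g^*$, $h^*$ and $Q^*$ for values at $x^*$. As $x^*$ is a local minimizer of $\theta$, it holds that $h^*\ge0$ and $h^*_{\mathcal F}=0$. Let $\mathcal C=\{d:d_{\mathcal A}\ge0,\ d^Th^*=0\}$. For $d\in\mathcal C$, substitute $x^*+td$ in (1.2) and let $t\downarrow0$. This gives

$$
d^TQ^*d\ge0\quad\text{and}\quad d^Tg^*+\nu\sqrt{\tfrac12d^TQ^*d}\ge0 .
$$

Hence $d^Tg^*+\frac12d^TQ^*d\ge-\nu^2/4$ on $\mathcal C$.

A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [12]. Let $d^*$ be a minimizer. Its optimality conditions give a scalar $t^*$ such that $g^*+Q^*d^*+t^*h^*$ is nonnegative and vanishes on $\mathcal F$. The same is then true of

$$
z_\kappa=g^*+Q^*d^*+\kappa h^*\qquad\text{for all }\kappa\ge t^*.
$$

Since $d^*_{\mathcal A}\ge0$ and $x^*_{\mathcal F}>0$, the bounds $-\kappa x\le d^*\le\kappa e$ hold for all large $\kappa$ and all $x\ge0$ in a fixed neighborhood of $x^*$. Insert $(d^*,z_\kappa)$ in the definition of $\chi$. Every term vanishes at $x=x^*$ and is Lipschitz in $x$ with a constant of order $\kappa$. ∎

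For the second stage, all functions are restricted to the subspace $x_{\mathcal A}=0$, and the subscript $\mathcal F$ is dropped from $h$ and $Q$. Conditions (1.2) and (3.1) hold on a full neighborhood of $x^*$ in this subspace. This is why strict complementarity plays no role.

For $i\ge2$, let $r$ be the rank of $E'(x^*)$, and let $s$ be its smallest positive singular value, with $s=1$ if $r=0$. Let $\mathcal B$ be the compact set of triples $(U,V,W)$ such that:

- $U$ and $W$ each have $r$ orthonormal columns, and $(W\ V)$ is orthogonal;
- every singular value of $U^TE'(x^*)W$ is at least $s/2$.

For $i=1$, references to these matrices are to be ignored.

**Lemma 3.3.** *For every $(U,V,W)\in\mathcal B$, it holds that $R_i(x^*)=0$, and $R_i'(x^*)$ has full column rank.*

*Proof.* Local minimality gives $h(x^*)=0$. This settles type 1, so let $i\ge2$.

The matrices $U^TE'(x^*)$ and $E'(x^*)$ both have rank $r$. In view of (2.2),

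$$
\operatorname{range}Z(x^*)=\operatorname{null}E'(x^*),\qquad U^T\text{ is injective on }\operatorname{range}E'(x^*). \tag{3.2}
$$

In particular, $DE(x^*)=0$.

For a vector $a$, let $\gamma$ solve $\gamma'=Z(\gamma)a$ with $\gamma(0)=x^*$. For small $|t|$ and every differentiable scalar function $\varphi$, the chain rule and (2.2) give

$$
\frac{d}{dt}\varphi(\gamma(t))=a^TD\varphi(\gamma(t)),\qquad
U^TE(\gamma(t))=U^TE(x^*),\qquad \|\gamma(t)-x^*\|\ge|t|\,\|a\|. \tag{3.3}
$$

*The residual vanishes.* For type 2, (3.2) gives $c(\gamma(t))-c^*=o(t)$. For types 3 and 4 it gives $Q(x^*)\gamma'(0)=0$, so that $\theta(\gamma(t))-\theta^*=o(t^2)$. Accordingly, (3.1) or (1.2) implies

$$
t\,a^TDf(x^*)\ge-o(|t|)
$$

for both signs of $t$. As $a$ is arbitrary, $Df(x^*)=0$.

For type 4 it remains to prove that $D^2h(x^*)=0$. Let $K=\operatorname{null}Q(x^*)$. For $p\in K$ and both signs of $t$,

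$$
0\le\theta(x^*+tp)-\theta^*=\tfrac16t^3\,\theta'''(x^*)[p,p,p]+o(t^3).
$$

The cubic form therefore vanishes on $K$. By polarization, $\theta'''(x^*)$ vanishes on $K\times K\times K$.

Let $Z_\alpha$ denote a column of $Z$. The entries of $D^2h(x^*)$ are those of the vectors

$$
w_{\alpha\beta}=(QZ_\beta)'Z_\alpha=\theta'''[Z_\alpha,Z_\beta,\cdot\,]+QZ_\beta'Z_\alpha,
$$

evaluated at $x^*$. Both terms on the right are orthogonal to $K$, so $w_{\alpha\beta}\in\operatorname{range}Q(x^*)$. Differentiating the identity $U^TQZ_\beta=0$ gives $U^Tw_{\alpha\beta}=0$. Hence $w_{\alpha\beta}=0$ by (3.2).

*The Jacobian has full column rank.* Suppose that $R_i'(x^*)p=0$. The first block gives $Q(x^*)p=0$. For type 2, it follows that $\theta(x^*+tp)-\theta^*=o(t^2)$, and (3.1) then gives $J(x^*)p=0$. Thus $E'(x^*)p=0$ for every type, and $p=Z(x^*)a$ for some $a$.

Let $\gamma$ be the associated curve, so that $\gamma'(0)=p$. Then $R_i(\gamma(t))=o(t)$. Integrating the first relation of (3.3) with $\varphi=f$ yields

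$$
f(\gamma(t))-f^*=o(t^2). \tag{3.4}
$$

It is now shown that the penalty term in the relevant growth inequality is also $o(t^2)$.

For type 2, $Dc(\gamma(t))=o(t)$, and one integration gives $c(\gamma(t))-c^*=o(t^2)$.

For type 4, $D^2h(\gamma(t))=o(t)$, while $Dh$ and $h$ vanish at $x^*$. Three successive integrations give

$$
Dh(\gamma(t))=o(t^2),\qquad h(\gamma(t))=o(t^3),\qquad \theta(\gamma(t))-\theta^*=o(t^4).
$$

For type 3, let $\bar x(t)$ be a point of $\mathcal X\cap\mathcal P$ nearest to $\gamma(t)$, and set $v=\gamma(t)-\bar x(t)$. For small $|t|$, the point $\bar x(t)$ is a local minimizer of $\theta$ in the subspace, so $h(\bar x(t))=0$. By (3.3) and the continuity of $Q$,

$$
0=U^T\big(h(\gamma(t))-h(\bar x(t))\big)=U^TQ(x^*)v+o(\|v\|).
$$

Then (3.2) gives $Q(x^*)v=o(\|v\|)$. A Taylor expansion about $\bar x(t)$ gives $\theta(\gamma(t))-\theta^*=o(\|v\|^2)$. The type 3 inequality forces $v=0$, so $\theta(\gamma(t))=\theta^*$ for small $|t|$.

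In each case, substituting these estimates and (3.4) in (3.1) or (1.2) gives $\sigma t^2\|a\|^2\le o(t^2)$. Therefore $a=0$ and $p=0$. ∎

The third stage combines the two lemmas.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, there is a $\kappa^*$ with the following property. For each $\kappa\ge\kappa^*$ there is a neighborhood $\mathcal N_\kappa$ of $x^*$ such that a run of type $i$ with parameter $\kappa$, started at any $x\ge0$ in $\mathcal N_\kappa$, is never abandoned and converges Q-quadratically to $x^*$.*

*Proof.* On a fixed ball about $x^*$, the matrices $(U^TE'(u)W)^{-1}$ are bounded uniformly over $\mathcal B$. The entries of $R_i'$ are polynomials in the entries of this inverse, of $U$, $V$, $W$, and of derivatives covered by Assumption 3.1. Hence $R_i'$ has a Lipschitz constant that is uniform over $\mathcal B$, and $R_i'(x^*)$ is continuous on $\mathcal B$.

By Lemma 3.3 and compactness, the smallest singular value of $R_i'$ is bounded away from zero on a smaller ball, uniformly over $\mathcal B$. On that ball, a Gauss–Newton step $p$ from $u$ satisfies

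$$
\|u+p-x^*\|=\big\|R_i'(u)^\dagger\big(R_i'(u)(u-x^*)-R_i(u)\big)\big\|\le C_1\|u-x^*\|^2, \tag{3.5}
$$

where $C_1>0$ is independent of $(U,V,W)$.

Choose $\kappa^*\ge\max(\kappa_0,\,2C_0,\,8C_1,\,4/s)$ such that every component of $x^*_{\mathcal F}$ exceeds $2/\kappa^*$. Fix $\kappa\ge\kappa^*$. If $x$ is close enough to $x^*$, then the free set of the run is $\mathcal F$, and

$$
\|u_0-x^*\|\le\|x-x^*\|,\qquad \|E'(u_0)-E'(x^*)\|\le1/\kappa\le s/4 .
$$

Exactly $r$ singular values of $E'(u_0)$ then exceed $1/\kappa$, and each of them is at least $3s/4$. The matrices chosen by the run therefore belong to $\mathcal B$.

Let $\varepsilon_j=\|u_j-x^*\|$, and shrink the neighborhood so that $\varepsilon_0\le\min(1/\kappa,\,1/(32C_1))$. By (3.5), the errors decrease and converge Q-quadratically to zero. Moreover, $u_j\ge0$ and $\frac12\varepsilon_j\le\|p_j\|\le2\varepsilon_j$. Lemma 3.2 gives

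$$
\chi(u_j;\kappa)\le2C_0\kappa\|p_j\|\le\kappa^2\|p_j\|.
$$

For $j\ge1$,

$$
\|p_j\|\le2C_1\varepsilon_{j-1}^2\le8C_1\|p_{j-1}\|^2,\qquad 8C_1\|p_{j-1}\|\le16C_1\varepsilon_0\le\tfrac12 .
$$

Thus all the tests (2.3) hold for every $j$. ∎

The main result now follows.

**Theorem 3.2.** *Let $f\in C^{2,1}$ and $c\in C^{\ell,1}$, where $\ell\in\{2,3,4\}$. Suppose that the sequence of principal iterates is infinite and has a limit point $x^*$ satisfying the growth condition* (1.2). *If $\ell<4$ and $c(x^*)\ne0$, suppose also that $x^*$ is of some type $i\le\ell$.*

*Then there are only finitely many M-iterates and abandoned runs, and the principal iterates converge Q-quadratically to $x^*$. From some point on, every step is a full step, computed and accepted by solving one linear least-squares problem and one convex bound-constrained least-squares problem.*

*Proof.* Assumptions 3.1 and 3.2 hold. Choose $k^*\ge1$ such that $\kappa=2^{k^*}\ge\kappa^*$.

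If there were infinitely many M-iterates, then $x_k\in\mathcal N_\kappa$ for some $k\ge k^*$. Step 2 of iteration $k$ includes the run of type $i$ with parameter $\kappa$. By Theorem 3.1, this run is not abandoned if it is reached. Hence iteration $k+1$ never begins, which is a contradiction.

It follows that some run is never abandoned. By Lemma 2.1, the principal iterates converge Q-quadratically, and their only limit point must be $x^*$. ∎

For strongly convex problems, the hypothesis on the limit point is automatic.

**Corollary 3.1.** *Let $f\in C^{2,1}$ be strongly convex and let $c$ be affine, with the constraints possibly inconsistent. If the primal iterates of Step 1 are bounded, then the principal iterates converge Q-quadratically to the unique solution $x^*$ of* (LV).

*Proof.* The set of minimizers of $\theta$ is the polyhedron $\mathcal X=\{x\ge0:c(x)=c^*\}$. The shifted problem has a multiplier and satisfies the SOSC, so $x^*$ is of type 2 by Lemma 3.1.

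Let $\bar x$ be a limit point of the principal iterates. By Theorem 2.1 and the convexity of $\theta$, it lies in $\mathcal X$. The vector $p=x^*-\bar x$ satisfies $Jp=0$ and $p_{\mathcal A(\bar x)}\ge0$.

In case (i) of Theorem 2.1, (1.3) gives $g(\bar x)^Tp=(g+Qd+th)^Tp\ge0$. In case (ii), (2.4) gives $g(\bar x)^Tp=\lim\,(g(x_k)-J^T\pi_k)^Tp\ge0$ along a subsequence. In either case convexity implies $f(\bar x)\le f^*$, so $\bar x=x^*$. Theorem 3.2 now applies. ∎

## 4. Necessity of the Differentiability Assumptions

Types 3 and 4 require more smoothness than the feasible case. The next result shows that this is a property of the problem class and not of the algorithm. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [24].

A *deterministic method* is any rule that generates points $x^0,x^1,\dots$, each determined by the values of $f$, $c$ and all their derivatives at the preceding points.

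**Theorem 4.1.** *Let $i\in\{3,4\}$. For every deterministic method there is a problem with $n=2$, $m=1$, linear $f$ and $c\in C^{i-1,1}$ such that:*

(i) *problem* (LV) *has a unique solution $x^*$, which satisfies* (1.2) *and is of type $i$;*

(ii) *$c$ is infinitely differentiable except possibly at $x^*$;*

(iii) *$\|x^k-x^*\|\ge16^{-k-1}$ for all $k$.*

*Proof.* Put $w=x_2-1$ and $f(x)=w$. For a function $T$ to be constructed, let

$$
c=1+(w-T^2)^2\quad\text{if }i=3,\qquad\qquad c=1+w^2+T^4\quad\text{if }i=4. \tag{4.1}
$$

*Construction of $T$.* Let $\zeta:\mathbb R^2\to[0,1]$ be smooth, with $\zeta(x)=1$ for $\|x\|\le\frac12$ and $\zeta(x)=0$ for $\|x\|\ge1$. Set $\rho_k=16^{-k}$, $b_0=(1,1)$ and $T_0(x)=x_1-1$.

When the method selects $x^k$, choose $v_k=\pm\rho_k/8$ so that $b_{k+1}=b_k+v_ke_1$ satisfies $\|x^k-b_{k+1}\|\ge\rho_k/8=2\rho_{k+1}$. Define

$$
\zeta_k(x)=\zeta\big((x-b_k)/\rho_k\big),\qquad T_{k+1}=T_k-v_k\zeta_k ,
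$$

and answer the query using (4.1) with $T_{k+1}$ in place of $T$.

The closed ball $B_{k+1}$ with center $b_{k+1}$ and radius $\rho_{k+1}$ lies within distance $\rho_k/4$ of $b_k$. The balls are therefore nested, and they shrink to a point $x^*>0$ with $x_2^*=1$. The limit $T=\lim T_k$ equals $T_{k+1}$ outside $B_{k+1}$, and in particular near $x^k$. Thus every answer is correct for $T$, and (ii) and (iii) hold.

*Estimates for $T$.* Let $\delta=\|x-x^*\|>0$. By construction,

$$
T(x)=x_1-x_1^*+\sum_{k\ge0}v_k\big(1-\zeta_k(x)\big),\qquad \|x^*-b_k\|\le\sum_{j\ge k}|v_j|=\tfrac2{15}\rho_k .
$$

If $k$ is the first index with $\zeta_k(x)\ne1$, then $\delta\ge(\frac12-\frac2{15})\rho_k$. Hence $|T(x)-(x_1-x_1^*)|\le\delta/2$, and

$$
|T|\le\tfrac32\delta,\qquad \max(|T|,|w|)\ge\tfrac14\delta. \tag{4.2}
$$

The derivatives of the functions $\zeta_k$ are supported on disjoint annuli, on which $\delta$ is of order $\rho_k$. Near $x^*$, the $j$th derivatives of $T$ are therefore $O(\delta^{1-j})$. Those of $wT^2$ are $O(\delta^{3-j})$, and those of $T^4$ are $O(\delta^{4-j})$. It follows that $wT^2\in C^{2,1}$ and $T^4\in C^{3,1}$. Consequently $c\in C^{i-1,1}$.

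*Verification of* (i). In both cases $\theta^*=\frac12$ is the least violation, and $\theta-\theta^*\ge c-1$. Also,

$$
f-f^*+2\sqrt{\theta-\theta^*}\ \ge\ w+2\sqrt{c-1}\ \ge\ \max(T^2,|w|).
$$

For $i=3$, the last inequality follows from $w+2|w-T^2|\ge T^2+|w-T^2|$. For $i=4$, it follows from $w+\sqrt{w^2+T^4}\ge0$.

By (4.2), the right-hand side is positive for $x\ne x^*$, and it is at least $\delta^2/16$ when $\delta\le1$. This proves uniqueness and (1.2).

Finally, for $i=3$ the function $\psi=w-T^2$ is continuously differentiable, with $\nabla\psi(x^*)=e_2$. Hence $\operatorname{dist}(x,\mathcal X)\le2|\psi(x)|$ near $x^*$, and $x^*$ is of type 3. ∎

## 5. Conclusions

Feasibility of the limit is not needed for fast convergence on a degenerate problem. Under the growth condition (1.2), with $f\in C^{2,1}$ and $c\in C^{4,1}$, an sSQP iteration with a Gauss–Newton phase converges Q-quadratically to any such limit point of its principal iterates. Lipschitz second derivatives suffice at feasible limits. At general infeasible limits, $C^{4,1}$ cannot be replaced by $C^{3,1}$ for any deterministic method.

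The results have three limitations. The global guarantee is first-order, whereas the method of [13] also uses directions of negative curvature. Runs of types 3 and 4 evaluate third and fourth derivatives of the constraints. Finally, the analysis is asymptotic and assumes exact arithmetic: the work spent on abandoned runs is shown only to be finite, and no numerical results are reported.

## A. An Example for the Local Descent Direction

This appendix explains why the local analysis of [14] is not invoked for feasible limits. Notation and numbering follow the preprint version of that paper. Consider

$$
\text{minimize}\ \ \tfrac12(x_1^2+x_2^2)\quad\text{subject to}\quad x_1-x_2=0,\quad x\ge0.
$$

The solution $x^*=0$ has the unique multiplier $y^*=0$, and the SOSC hold. Since $H=I$, take $\widehat H=H$. The quadratic model of the merit function is then exact. Below, $\mu$ denotes the current value of $\mu_k^R$.

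At a V-iterate $(x_1,x_2,y)=(0,0,\delta)$ with small $\delta>0$, the local descent direction is zero and is rejected. The global descent direction is taken with a unit step. It gives the point $(\delta',0,\delta')$, where $\delta'=\mu\delta/(1+\mu)$.

At this point $r=\delta'$, both bounds are $\epsilon$-active, and the local descent direction is $(-\delta',0,0)$. Its slope is $-2\delta'^2/\mu$, and the bound multipliers at the trial point are $(-\delta',\delta')\ge-r^\lambda e$. The conditions (2.25) of [14] therefore hold. The ratio of actual to predicted decrease is $\frac12-\frac14\mu$, so the unit step is accepted for small $\mu$. The new point is $(0,0,\delta')$.

If the initial $\delta$ is small enough, then $\delta'\le\delta/4$, every iterate is a V-iterate, and this cycle repeats indefinitely. The iterates converge to $(x^*,y^*)$, but every second step reduces the error only by the factor $1/\sqrt2$. The convergence is two-step superlinear, and the one-step estimate of [14, Theorem 3.3(ii)] fails.

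The difficulty lies in the proof of [14, Lemma 3.7]. The perturbation bound used there controls the distance to the multipliers of the equality-constrained problem, which in this example form the whole real line. The runs of Section 2 avoid the issue by iterating on the primal variables only.
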